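# A SHORT PROOF OF STRONG CONSISTENCY FOR RANDOMLY SAMPLED MARKOV JUMP PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic Markov jump process with finitely many states is observed at i.i.d. time intervals, independent of the process and not almost surely zero. For intervals without an atom at zero, Crommelin and Vanden-Eijnden proved by fourth-moment estimates that the empirical transition matrix converges almost surely to the transition matrix averaged over the sampling distribution. Here, a short and self-contained proof is given. It reweights a single row of the averaged matrix, and uses neither a law of large numbers nor recurrence, stopping times or eigenvalues. The same computation gives an exponential error bound. Finally, we extend the consistency result to intervals that are not i.i.d., provided they are independent of the process and their empirical distribution almost surely converges weakly to a fixed probability distribution without an atom at zero.

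**Key words.** Markov jump process, random sampling, strong consistency, substochastic matrix

**AMS subject classifications.** 62M05, 60J27, 60J10, 60F15

## 1. Introduction.

Data for Markov jump models are often recorded at irregular times. Crommelin and Vanden-Eijnden [5] showed that the generator can then still be estimated from the spectrum of the matrix of observed transition frequencies. Their method rests on Theorem 3 of [5]: with i.i.d. sampling intervals, this matrix converges almost surely to the transition matrix averaged over the interval length. We regard this as the main theorem of [5], the other two being derived by perturbation from a classical central limit theorem, and its proof is our subject.

Each transition frequency is a ratio of two sums of dependent random variables. In [5, Appendix D] the two sums are treated separately. Their fourth central moments are expanded into correlations at up to four times, which are bounded using the exponential convergence of the process to equilibrium.

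The simplest alternative known to us starts from the fact that the observations form a discrete-time Markov chain, as exploited in [1] for subsampled chains and in [4] for diffusions. One can then quote the classical consistency of transition frequencies [2], [12, section 1.10]. The work, however, is in the quoted result. One shows that every state recurs infinitely often. One then shows, by the strong Markov property or by rebuilding the chain from an array of independent variables, that the successors of a state are i.i.d. Lastly, one applies the strong law of large numbers. Finite-sample treatments such as [13] also have separate parts, one for the transitions out of a state and one for the number of visits to it.

Our objective is to replace these steps by one estimate. The tools are old: Chernoff's exponential bound [3], and the tilted transition matrix of Miller [9]. The powers of a tilted matrix are usually controlled through its Perron–Frobenius eigenvalue [9, 11]. The observation made here is that, once the denominator of the ratio is cleared, the tilt changes only one row and lowers its sum. The matrix is then substochastic, and the decay of its powers can be read off from row sums. (Substochastic matrices also occur in the recent work [10] on Markov chain estimation, where their powers are bounded by an argument of Henrici.)

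This has three benefits. First, the proof is complete in a few paragraphs, with Markov's inequality and the first Borel–Cantelli lemma as its only probabilistic tools. Second, the denominator needs no argument of its own. Third, an explicit error bound comes from the same computation.

Section 2 contains the consistency theorem, the error bound and two examples. In section 3 we treat intervals that are not i.i.d., a case left open in [5], and section 4 is a brief conclusion. The proof of the consistency theorem is Appendix A. Appendices B and C prove the additional results and are not needed for it.

## 2. Consistency for i.i.d. sampling intervals.

**2.1. The process and the estimator.** Let $\{X_t : t\ge 0\}$ be a time-homogeneous Markov jump process on $S=\{1,\dots,d\}$, with generator $Q=(q_{kl})$, transition matrices $P(t)=(p_{kl}(t))=\exp(Qt)$ and an arbitrary initial distribution. As in [5], the process is *ergodic*: it has a unique invariant distribution $\mu$, and all $\mu_k>0$. Equivalently, any state can be reached from any other by jumps of positive rate. (For the implication we use, note that the states reachable from a given one form a finite closed set. This set carries an invariant distribution, which must be $\mu$, so it is all of $S$.)

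The first observation is made at a fixed time $t_1\geq 0$, and the later ones at $t_{n+1}=t_n+\tau_n$ with $0\le\tau_n<\infty$. Throughout,

$$\text{the sequence } (\tau_n) \text{ is independent of the process } X. \tag{2.1}$$

This assumption is implicit in [5], where expectations are factored as $\mathbb E_\tau\mathbb E_X$. Example 2 shows that it cannot be dropped.

Write $Y_n=X_{t_n}$ and let $\rho$ be the distribution of $Y_1$. The counts and the estimator $\hat P^e=(\hat p^e_{ij})$ are

$$K_{ij}^{(N)}=\#\{n\le N: Y_n=i,\ Y_{n+1}=j\},\qquad K_i^{(N)}=\sum_{j\in S}K_{ij}^{(N)},\qquad \hat p^e_{ij}=\frac{K_{ij}^{(N)}}{K_i^{(N)}}, \tag{2.2}$$

with $\hat p^e_{ij}=0$ if $K_i^{(N)}=0$. Given a probability distribution $\pi$ on $[0,\infty)$, the averaged transition matrix is

$$P^e=(p^e_{kl})=\int_{[0,\infty)} P(t)\,d\pi(t). \tag{2.3}$$

**2.2. Strong consistency.** The following statement contains Theorem 3 of [5], which is the case $\pi(\{0\})=0$.

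**Theorem 1.** *Let $X$ be an ergodic jump process on the finite set $S$. Let the $\tau_n$ be i.i.d. with distribution $\pi$ and independent of $X$, and assume $\pi(\{0\})<1$. Then, with probability one, $\hat P^e\to P^e$ as $N\to\infty$.*

The proof, in Appendix A, estimates the probability of the event

$$K_{ij}^{(N)}\ge a\,K_i^{(N)},\qquad\text{where } a>p^e_{ij}. \tag{2.4}$$

This event includes the possibility that $i$ has not been visited, which is why no recurrence argument is needed. Deviations below $p^e_{ij}$ need no estimate either, because the rows of the two matrices sum to one.

**2.3. Sampling error.** A specific choice of the free parameter in the proof gives a bound for every sample size.

**Theorem 2.** *Under the assumptions of Theorem 1, the number $m_i=\min_k p^e_{ki}$ is positive, and for all $i,j\in S$, $N\ge1$ and $0<\varepsilon\le1$,*

$$\mathbb P\Big(K_i^{(N)}=0\ \text{ or }\ |\hat p^e_{ij}-p^e_{ij}|\ge\varepsilon\Big)\le 2\exp\Big(-\tfrac12\,m_i\,\varepsilon^2\lfloor N/2\rfloor\Big). \tag{2.5}$$

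See Appendix B for the computation. The bound is uniform in the initial distribution. We do not claim that it is sharp: $m_i$ can be very small when the intervals are short.

**2.4. Examples.** The first example displays the mechanism of the proof, and the second the role of (2.1).

*Example 1.* Take $d=2$, $q_{12}=q_{21}=1$, and exponential intervals of mean one. Consider (2.4) with $i=1$, $j=2$, $a=\frac12$. Give each transition $1\to2$ the weight $\sqrt2$, each transition $1\to1$ the weight $1/\sqrt2$, and the others the weight one. A path satisfies (2.4) exactly when the product of its weights is at least one. The averaged matrix and its weighted version are

$$P^e=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=\frac13\begin{pmatrix}\sqrt2&\sqrt2\\1&2\end{pmatrix}.$$

The row sums of $B$ are at most one, and those of $B^2$ are less than $0.981$. Hence the expected weight of a path, and with it the probability of (2.4), is at most $0.981^{\lfloor N/2\rfloor}$.

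*Example 2.* Observe the same process at time $t_1$ and then at each later jump. The intervals are again i.i.d. exponential with mean one, but (2.1) fails. The observed states alternate, so $\hat p^e_{12}=1$ for all $N\ge2$, although $p^e_{12}=\frac13$.

## 3. Consistency for dependent or periodic sampling intervals.

At the end of section 3.1 of [5], the authors anticipate that the estimator remains consistent in many cases where the $\tau_n$ are periodic or form a more general stochastic process. The next result confirms this.

**Theorem 3.** *Let $X$ be an ergodic jump process on the finite set $S$, and let $(\tau_n)$ be independent of $X$. Assume that, almost surely, the empirical distribution of $\tau_1,\dots,\tau_N$ converges weakly to a nonrandom probability distribution $\pi$ on $[0,\infty)$ with $\pi(\{0\})=0$. Then, with probability one, $\hat P^e\to P^e$ as $N\to\infty$.*

The condition on the empirical distribution holds for every positive periodic sequence. By Birkhoff's ergodic theorem, applied to the indicators of $\{\tau_n\le s\}$ for rational $s$, it also holds for every positive stationary ergodic sequence.

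The proof is in Appendix C. It uses the same weights as before, but replaces row sums by operator norms in $\ell^2(\mu)$. This is a standard device for Chernoff bounds; see [7], and [6] for time-inhomogeneous chains.

## 4. Conclusion.

For an ergodic finite-state jump process, sampled independently at i.i.d. intervals that are not almost surely zero, strong consistency reduces to an elementary fact. If a positive stochastic matrix loses part of the mass in one row, its powers decay geometrically. This fact replaces both the moment calculations of [5] and the limit theorems behind the classical argument, and it gives the bound (2.5) as well. We have not studied the subsequent step of [5], the recovery of $Q$ from $P^e$.

## Appendix A. Proof of Theorem 1.

*The law of the observations.* With $c=\max_k|q_{kk}|$, the series

$$P(t)=e^{-ct}\sum_{m\ge0}\frac{t^m}{m!}(Q+cI)^m$$

has nonnegative terms. For $t>0$, a path of $m$ jumps of positive rate from $k$ to $l$ makes the $(k,l)$ entry of the $m$th term positive. Thus all $p_{kl}(t)>0$ for $t>0$. Since $\pi(\{0\})<1$, all $p^e_{kl}>0$.

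By (2.1) and the Markov property at fixed times,

$$\mathbb P(Y_1=k_1,\dots,Y_{N+1}=k_{N+1})=\mathbb E\Big[\rho_{k_1}\prod_{n=1}^Np_{k_nk_{n+1}}(\tau_n)\Big]=\rho_{k_1}\prod_{n=1}^Np^e_{k_nk_{n+1}}, \tag{A.1}$$

where the last step uses that the $\tau_n$ are i.i.d.

*The estimate.* Fix $i,j\in S$ and $a>p:=p^e_{ij}$. Put $g_{kl}=\delta_{ki}(\delta_{lj}-a)$, so that

$$K_{ij}^{(N)}-aK_i^{(N)}=\sum_{n=1}^Ng_{Y_nY_{n+1}}.$$

For $\theta>0$, let $B$ be the matrix with entries $b_{kl}=p^e_{kl}\,e^{\theta g_{kl}}>0$, and let $\mathbf 1$ be the column vector of ones. Markov's inequality and summation over the paths in (A.1) give

$$\mathbb P\big(K_{ij}^{(N)}\ge aK_i^{(N)}\big)\le\mathbb E\prod_{n=1}^Ne^{\theta g_{Y_nY_{n+1}}}=\rho^TB^N\mathbf 1. \tag{A.2}$$

Each row $k\ne i$ of $B$ is a row of $P^e$ and sums to one. Row $i$ sums to

$$r(\theta)=e^{-a\theta}\,(1-p+pe^\theta).$$

As $r(0)=1$ and $r'(0)=p-a<0$, we can fix $\theta>0$ with $r=r(\theta)<1$. Then $B\mathbf 1\le\mathbf 1$ entrywise, and for every $k$,

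$$(B^2\mathbf 1)_k=\sum_{l\ne i}b_{kl}+r\,b_{ki}<\sum_l b_{kl}\le1. \tag{A.3}$$

So $B^2\mathbf 1\le\gamma\mathbf 1$ for some $\gamma<1$. Iterating, we see that (A.2) is at most $\gamma^{\lfloor N/2\rfloor}$, which is summable in $N$.

*The limit.* By the Borel–Cantelli lemma, almost surely $K_{ij}^{(N)}<aK_i^{(N)}$ for all large $N$. This strict inequality gives both $K_i^{(N)}>0$ and $\hat p^e_{ij}<a$. Apply this to all $i,j$ and all rational $a>p^e_{ij}$. Almost surely, then, the rows of $\hat P^e$ eventually sum to one, and $\limsup_N\hat p^e_{ij}\le p^e_{ij}$ for all $i,j$. Consequently

$$\liminf_{N\to\infty}\hat p^e_{ij}\ \ge\ 1-\sum_{l\ne j}\limsup_{N\to\infty}\hat p^e_{il}\ \ge\ 1-\sum_{l\ne j}p^e_{il}\ =\ p^e_{ij}. \qquad\square$$

## Appendix B. Proof of Theorem 2.

Positivity of $m_i$ was shown in Appendix A. Define $g$ and $B$ as there, but with $\theta=\pm\varepsilon$ and $a=p+\theta$. For either sign, as in (A.2),

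$$\mathbb P\Big(\theta\big(K_{ij}^{(N)}-aK_i^{(N)}\big)\ge0\Big)\le\rho^TB^N\mathbf 1, \tag{B.1}$$

and the event in (2.5) is the union of these two events. Since $e^x\le1+x+x^2$ for $|x|\le1$, row $i$ of $B$ has sum

$$r=e^{-\varepsilon^2}\sum_lp^e_{il}\,e^{\theta(\delta_{lj}-p)}\le e^{-\varepsilon^2}\big(1+\varepsilon^2p(1-p)\big)\le e^{-3\varepsilon^2/4}\le1-\tfrac12\varepsilon^2 .$$

The last inequality follows from convexity in $\varepsilon^2\in[0,1]$ and $e^{-3/4}<\frac12$.

For $k\ne i$ we have $(B^2\mathbf 1)_k=1-(1-r)p^e_{ki}$, while $(B^2\mathbf 1)_i\le r$. Both are at most $1-\frac12m_i\varepsilon^2\le\exp(-\frac12m_i\varepsilon^2)$. Hence (B.1) is at most $\exp(-\frac12m_i\varepsilon^2\lfloor N/2\rfloor)$ for each sign, and (2.5) follows. $\square$

## Appendix C. Proof of Theorem 3.

By (2.1) and Fubini's theorem we may assume that $(\tau_n)$ is deterministic. Fix $i,j$ and $a>p^e_{ij}$. By the last paragraph of Appendix A, it suffices to show that the probabilities of (2.4) are summable in $N$.

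With $g$ as in Appendix A, let $B_\theta(t)$ have entries $p_{kl}(t)e^{\theta g_{kl}}$, where $\theta>0$. Use the inner product $\langle u,v\rangle=\sum_k\mu_ku_kv_k$ and the associated vector and operator norms, and put $h_\theta(t)=\log\|B_\theta(t)\|$. Summing over paths as before, and using $\|\mathbf 1\|=1$, we get

$$\mathbb P\big(K_{ij}^{(N)}\ge aK_i^{(N)}\big)\le\rho^TB_\theta(\tau_1)\cdots B_\theta(\tau_N)\mathbf 1\le C\exp\Big(\sum_{n=1}^Nh_\theta(\tau_n)\Big), \tag{C.1}$$

where $C$ is the norm of the vector $(\rho_k/\mu_k)_{k\in S}$.

For unit vectors $u,v$, invariance of $\mu$ gives

$$\langle u,P(t)v\rangle=1-\tfrac12\sum_{k,l}\mu_k\,p_{kl}(t)\,(u_k-v_l)^2. \tag{C.2}$$

In particular $\|P(t)\|=1$. The norm of a nonnegative matrix $M$ is the maximum of $\langle u,Mv\rangle$ over nonnegative unit vectors, so it is monotone in the entries of $M$. Therefore the continuous function $h_\theta$ satisfies

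$$|h_\theta(t)|\le\theta\max_{k,l}|g_{kl}|\qquad\text{for all } t\ge0. \tag{C.3}$$

Fix $t>0$, and choose nonnegative unit vectors with $\langle u_\theta,B_\theta(t)v_\theta\rangle=\|B_\theta(t)\|$. As $\theta\to0+$ we have $B_\theta(t)\to P(t)$, so $\langle u_\theta,P(t)v_\theta\rangle\to1$. All the weights $\mu_kp_{kl}(t)$ in (C.2) are positive, so $(u_\theta)_k-(v_\theta)_l\to0$ for all $k,l$. Being nonnegative unit vectors, $u_\theta$ and $v_\theta$ both tend to $\mathbf 1$. Using $\log x\le x-1$ and (C.2),

$$\frac{h_\theta(t)}{\theta}\le\Big\langle u_\theta,\frac{B_\theta(t)-P(t)}{\theta}\,v_\theta\Big\rangle\ \longrightarrow\ \sum_{k,l}\mu_k\,p_{kl}(t)\,g_{kl}=\mu_i\big(p_{ij}(t)-a\big).$$

This holds for $\pi$-almost every $t$, because $\pi(\{0\})=0$. By (C.3) and Fatou's lemma,

$$\limsup_{\theta\to0+}\frac1\theta\int h_\theta\,d\pi\le\mu_i\,(p^e_{ij}-a)<0.$$

Fix $\theta>0$ with $\int h_\theta\,d\pi<0$. Since $h_\theta$ is bounded and continuous, $N^{-1}\sum_{n\le N}h_\theta(\tau_n)$ converges to this negative number. The right-hand side of (C.1) is therefore summable. $\square$
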